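# The Bounded-Eigenvalue Condition in the Lin–Fukushima Relaxation Cannot Be Replaced by a Growth Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the MPEC-LICQ, a limit of stationary points of the Lin–Fukushima relaxation is B-stationary if the smallest eigenvalues $\beta_k$ of the Lagrangian Hessians are bounded below. We show that no rate of divergence can be admitted instead. For one fixed problem with an indefinite quadratic objective and affine constraints, local minimizers of the relaxed problems converge to a point that is not B-stationary, while $\beta_k\to-\infty$ as slowly as we please. We then give two classes of affinely constrained problems for which a power of the relaxation parameter can be admitted. For one complementarity pair and a polynomial objective of degree $d\ge4$ in a fixed number $n\ge2$ of variables, the best exponent has order $d^{-(n-1)}$. For a convex quadratic objective and $m$ pairs whose gradients are all linearly independent, jointly with those of the other active constraints, it is $2^{-\Theta(m)}$.

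**Key words.** Complementarity constraints, relaxation, MPEC-LICQ, B-stationarity, Bézout inequality.

## 1 Introduction

We study the problem
$$\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad 0\le G(z)\perp H(z)\ge0,\tag{1}$$
where $z\in\mathbb R^n$ and $G(z),H(z)\in\mathbb R^m$. In this paper $f$ is twice continuously differentiable and $g,h,G,H$ are **affine**. Lin and Fukushima [1] approximate (1) by
$$\begin{aligned}\min\ &f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\\ &\Phi_{\epsilon,i}(z):=(G_i(z)+\epsilon)(H_i(z)+\epsilon)-\epsilon^2\ge0,\\ &\Psi_{\epsilon,i}(z):=G_i(z)H_i(z)-\epsilon^2\le0,\qquad i=1,\dots,m,\end{aligned}\tag{2}$$
whose Lagrangian is $L_\epsilon=f+\lambda^Tg+\mu^Th-\delta^T\Phi_\epsilon+\gamma^T\Psi_\epsilon$. The earlier scheme of Scholtes [3] has $G,H\ge0$ in place of $\Phi_\epsilon\ge0$.

Let $z^k$ be a stationary point of (2) with $\epsilon=\epsilon_k\to0^+$, and let $z^k\to\bar z$, where the MPEC-LICQ holds. Theorems 3.4 and 3.5 of [1], whose proofs were corrected in [2], give two criteria.

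- If $v^T\nabla_z^2L_{\epsilon_k}v\ge-\alpha_k\|v\|^2$ on the tangent space of the active constraints, with $\{\alpha_k\}$ bounded, then $\bar z$ is M-stationary.
- If the smallest eigenvalues $\beta_k$ of $\nabla_z^2L_{\epsilon_k}$ are bounded below, then $\bar z$ is B-stationary.

The second criterion avoids the upper level strict complementarity assumed in [3]. Hoheisel, Kanzow and Schwartz [4] later obtained C-stationarity for (2) under the MPEC-MFCQ. For other methods, minimizers with limits that are not B-stationary appear in [5, Example 1] and [6, Section 6]. These examples do not address how fast $\beta_k$ must diverge in (2), and we know of no earlier answer to that question.

For a fixed polynomial problem, one expects a divergent quantity to grow like a power of $1/\epsilon_k$. This is the principle behind Łojasiewicz inequalities [7] and degree bounds for the convergence rate of central paths [8]. It suggests that a condition such as $\beta_k\ge-\log(1/\epsilon_k)$ should still imply B-stationarity.

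Section 3 shows that this is false even for quadratic objectives and local minimizers. The cause is that the two boundary curves in (2) are translates of each other, so that the contributions of $\gamma$ and $\delta$ can cancel exactly. Section 4 proves the expected improvement in two cases where the cancellation is impossible, and bounds the admissible exponent from both sides. The first of these results also covers Scholtes' scheme.

## 2 Preliminaries

An index $i$ is *biactive* at a feasible point $\bar z$ of (1) if $G_i(\bar z)=H_i(\bar z)=0$. The *MPEC-LICQ* holds if the gradients of all components of $g,h,G,H$ that vanish at $\bar z$ are linearly independent. The point is *B-stationary* if $\nabla f(\bar z)^Tv\ge0$ for every $v$ in the tangent cone of the feasible set. We write $\beta_k^-=\max\{0,-\beta_k\}$.

For given $\epsilon>0$, define
$$\varphi(s)=\tfrac12\big(\sqrt{s^2+4\epsilon^2}-s\big),\qquad \omega(s)=-\varphi'(s).$$
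The function $\varphi$ is convex. The numbers $X=\varphi(s)$ and $Y=s+\varphi(s)$ are positive, and
$$XY=\epsilon^2,\qquad \omega(s)=\frac X{X+Y}=\frac{\epsilon^2}{Y^2+\epsilon^2}.\tag{3}$$
The roots of $a(a+s)=\epsilon^2$ are at least $2\epsilon$ apart, and the larger one is $\varphi(s)$. Hence the two constraints on the $i$th pair in (2) are equivalent to
$$\varphi(s_i)-\epsilon\le G_i(z)\le\varphi(s_i),\qquad s_i=H_i(z)-G_i(z).\tag{4}$$
The constraint $\Phi_{\epsilon,i}$ is active exactly at the lower end, and $\Psi_{\epsilon,i}$ exactly at the upper end. In particular, $\gamma_i\delta_i=0$ at every stationary point.

The first lemma is a quantitative form of the argument in [1, 2].

**Lemma 2.1.** *Let $z^k\to\bar z$ be stationary points of (2) with $\epsilon_k\to0^+$, and let the MPEC-LICQ hold at $\bar z$. Put $\Gamma_k=\sum_i(\gamma_i^k+\delta_i^k)$.*

*(a) We have $\beta_k^-=O(1+\Gamma_k)$ and $\Gamma_k=O(1+\beta_k^-)$.*

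*(b) If $\bar z$ is not B-stationary, then there is a biactive index $i$ such that $\gamma_i^kH_i(z^k)$ or $\gamma_i^kG_i(z^k)$ has a positive limit.*

*Proof.* Put $c_i=\gamma_i^k-\delta_i^k$. Let $(X_i,Y_i)$ be the value at $z^k$ of $(G_i+\epsilon_k,H_i+\epsilon_k)$ if $\delta_i^k>0$, and of $(G_i,H_i)$ otherwise. Then
$$\nabla f+\nabla g\,\lambda^k+\nabla h\,\mu^k+\sum_ic_i(Y_i\nabla G_i+X_i\nabla H_i)=0,\tag{5}$$
$$\nabla_z^2L_{\epsilon_k}=\nabla^2f+\sum_ic_i(\nabla G_i\nabla H_i^T+\nabla H_i\nabla G_i^T).\tag{6}$$
If $i$ is not biactive, then $Y_i\nabla G_i+X_i\nabla H_i$ tends to a positive multiple of the gradient of the member of the pair that vanishes at $\bar z$. By the MPEC-LICQ, the following therefore converge: $\lambda^k$, $\mu^k$, the numbers $c_i$ for nonbiactive $i$, and $u_i^k=-c_iY_i$, $v_i^k=-c_iX_i$ for biactive $i$.

The first estimate in (a) follows from (6). For biactive $i$, choose fixed vectors $w^\pm$ orthogonal to the gradients of the other biactive pairs, with $\nabla G_i^Tw^\pm=1$ and $\nabla H_i^Tw^\pm=\pm1$. By (6), we have $\pm2c_i+O(1)\ge-\beta_k^-\|w^\pm\|^2$, which gives the second estimate.

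If all limits of $u_i^k,v_i^k$ are nonnegative, then the limit of (5) shows that $\bar z$ is B-stationary. Otherwise, say, $\lim u_i^k<0$. By (3) and (4), $\delta_i^k>0$ would imply $u_i^k>0$. Thus $u_i^k=-\gamma_i^kH_i(z^k)$ for large $k$, which proves (b). □

For a complex algebraic set $V$, let $\deg V$ be the sum of the degrees of its irreducible components. We shall use two consequences of the *Bézout inequality* [9]. If $V$ is defined by polynomials of degrees at most $d_1,\dots,d_r$, where $d_j\ge1$, then $\deg V\le d_1\cdots d_r$. Moreover, $\deg(V\cap\Lambda)\le\deg V$ for every affine subspace $\Lambda$. We also use Chevalley's theorem that a regular map takes constructible sets to constructible sets.

**Lemma 2.2.** *Let $S\subset\mathbb C^2$ be constructible. Suppose that, for infinitely many $t$, there are at most $M$ values $y$ with $(t,y)\in S$. If $(t_k,y_k)\in S$ tends to $(0,0)$ and $t_k\ne0$, then $|y_k|^M=O(|t_k|)$.*

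*Proof.* A Zariski dense constructible set contains the complement of a curve, so $S$ is not dense. Its closure thus consists of finitely many points and irreducible curves, and differs from $S$ by a finite set. Let $P(t,y)$ be the product of the irreducible equations of those curves that are not lines $t=\text{const}$.

For all but finitely many $t$, the fibre of $S$ is the zero set of $P(t,\cdot)$ and has $\deg_yP$ elements. Hence $\deg_yP\le M$, and $P(t_k,y_k)=0$ for large $k$. Since $P(0,\cdot)\not\equiv0$, there is a $c>0$ with $c|y_k|^M\le|P(0,y_k)|=O(|t_k|)$ for large $k$. □

## 3 Arbitrarily Slow Divergence

Throughout this section, $\{\epsilon_k\}$ and $\{\tau_k\}$ are any positive sequences such that
$$\epsilon_k\to0,\qquad\tau_k\to0,\qquad\tau_k\ge2\epsilon_k^{1/4}.\tag{7}$$
Put $\Delta=(y_2-x_2)-(y_1-x_1)$, and consider the following problem in the variables $x_1,x_2,x_3,y_1,y_2$:
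$$\min\ f_0:=x_2-x_1+x_3\Delta+\Delta^2\quad\text{s.t.}\quad0\le x_i\perp y_i\ge0,\quad i=1,2.\tag{8}$$

**Theorem 3.1.** *The origin satisfies the MPEC-LICQ for problem (8) and is not B-stationary. Under (7), the relaxed problems have stationary points $z^k\to0$ such that $\{\alpha_k\}$ is bounded and $\beta_k=-1/\tau_k+O(1)$.*

*Proof.* The MPEC-LICQ is clear. The positive $x_1$-axis is feasible and $\partial f_0/\partial x_1(0)=-1$, so the origin is not B-stationary. Omitting the index $k$, set
$$y_1=\tau,\quad x_1=\frac{\epsilon^2}\tau,\quad y_2=y_1-\epsilon,\quad x_2=x_1-\epsilon,\quad x_3=\frac{\epsilon^2}{\tau^2+\epsilon^2}.\tag{9}$$
These points are feasible for (2) and tend to $0$. The active constraints are $\Psi_{\epsilon,1}$ and $\Phi_{\epsilon,2}$, and $\Delta=0$. Let $c=\tau/(\tau^2+\epsilon^2)$, so that $cx_1=x_3$ and $cy_1=1-x_3$. In the order $(x_1,y_1,x_2,y_2,x_3)$, we have
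$$\nabla f_0=(x_3-1,\,-x_3,\,1-x_3,\,x_3,\,0)^T=-c\nabla\Psi_{\epsilon,1}+c\nabla\Phi_{\epsilon,2}.\tag{10}$$
Thus the point is stationary with $\gamma_1=\delta_2=c$, and
$$\nabla_z^2L_\epsilon=\nabla^2f_0+cJ,\qquad J=\nabla^2(x_1y_1-x_2y_2).$$
The smallest eigenvalue of $J$ is $-1$, and $|c-1/\tau|\le\epsilon^2/\tau^3\to0$. This gives the formula for $\beta_k$.

A tangent vector $v$ satisfies $v_{x_i}=-(\epsilon/\tau)^2v_{y_i}$ for $i=1,2$. Therefore $|c\,v^TJv|\le2\epsilon^2\tau^{-3}\|v\|^2$, and $\{\alpha_k\}$ can be taken bounded. □

To obtain local minimizers, we add pairs that hold $x_3$ at the value in (9) and leave $\tau$ free. Let $z=(x,y)\in\mathbb R^9\times\mathbb R^3$ and $q=y_3-x_4$. Put $H_i=y_i$ for $i=1,2,3$ and $H_4=1$, and define the remaining affine functions as follows.

| $i$ | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|
| $H_i$ | $y_1+1$ | $y_1+2$ | $y_1+3$ | $q+3y_1+2$ | $q+5y_1+6$ |
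| $\ell_i$ | $q-1$ | $6-2q$ | $q-9$ | $y_1+1$ | $y_1+3$ |

Our main example has the quadratic objective and affine pairs
$$\min\ f:=f_0+\sum_{i=5}^9\ell_ix_i-4\sum_{i=3}^9x_iH_i\quad\text{s.t.}\quad0\le x\perp H(z)\ge0.\tag{11}$$

**Theorem 3.2.** *The origin satisfies the MPEC-LICQ for problem (11) and is not B-stationary. Under (7), there are points $z^k\to0$ such that, for all large $k$:*

*(a) $z^k$ is a local minimizer of the relaxed problem with $\epsilon=\epsilon_k$;*

*(b) the LICQ and strict complementarity hold at $z^k$, and one may take $\alpha_k=0$;*

*(c) $\beta_k=-1/\tau_k+O(1)$.*

*Proof.* The active gradients at the origin form the standard basis of $\mathbb R^{12}$. The positive $x_1$-axis is feasible, and $\partial f/\partial x_1(0)=-1$. This proves the first assertion.

Put $D=q-y_1^2$. We first claim that
$$R:=\sum_{i=5}^9\frac{\ell_i}{H_i}=\frac{D^2}{H_6^2}\Big(\frac1{H_5H_8}+\frac1{H_7H_9}\Big).\tag{12}$$
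Indeed, $H_8=H_5H_6+D$, $H_9=H_6H_7+D$ and $H_5+H_7=2H_6$. Two applications of $\frac1{a+D}=\frac1a-\frac D{a^2}+\frac{D^2}{a^2(a+D)}$ give
$$\frac{\ell_8}{H_8}+\frac{\ell_9}{H_9}=\frac2{H_6}-\frac{2D}{H_5H_6H_7}+\frac{D^2}{H_6^2}\Big(\frac1{H_5H_8}+\frac1{H_7H_9}\Big).$$
Partial fractions in $y_1$, with $q$ fixed, give
$$\frac{2D}{H_5H_6H_7}-\frac2{H_6}=\frac{\ell_5}{H_5}+\frac{\ell_6}{H_6}+\frac{\ell_7}{H_7}.$$
This proves (12). The coefficient of $D^2$ in (12) equals $5/36$ at the origin. Hence $R\ge D^2/8$ in a fixed neighborhood of the origin.

We define $z^k$, again omitting the index, by (9) and
$$y_3=\tau^2+\epsilon^2,\qquad x_4=\epsilon^2,\qquad x_i=\epsilon^2/H_i\quad(i=5,\dots,9).$$
Then $q=\tau^2$, $D=0$ and $z^k\to0$. The point is feasible, and the active constraints are $\Phi_{\epsilon,2}$ and $\Psi_{\epsilon,i}$, $i\ne2$. Take the multipliers
$$\gamma_1=\delta_2=c,\qquad\gamma_3=\gamma_4=4,\qquad\gamma_i=4-\ell_i/H_i\quad(i\ge5).\tag{13}$$
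They are positive for large $k$, since $\ell_i(0)/H_i(0)\le3$. By (10), (12) and $D=0$,
$$\nabla_zL_\epsilon=\sum_{i=5}^9\Big(\nabla(\ell_ix_i)-\frac{\ell_i}{H_i}\nabla(x_iH_i)\Big)=\epsilon^2\nabla R=0.$$
So $z^k$ is stationary. Its Lagrangian Hessian is $cJ+O(1)$, which proves (c).

The Jacobian of the nine active constraints with respect to $x$ is triangular with positive diagonal. Thus the LICQ holds. Moreover, $y$ and the slacks $r_2=\Phi_{\epsilon,2}$, $r_i=-\Psi_{\epsilon,i}$ $(i\ne2)$ are local coordinates near $z^k$. In these coordinates, the derivatives $\partial f/\partial r_i$ at $z^k$ are the positive multipliers (13). Hence $f(y,r)\ge f(y,0)$ at all nearby feasible points, and it suffices to prove (a) on the manifold $r=0$.

On this manifold, (3), (4) and the convexity of $\varphi$ yield
$$x_2-x_1=\varphi(s_1+\Delta)-\varphi(s_1)-\epsilon\ge-\frac{\epsilon^2\Delta}{y_1^2+\epsilon^2}-\epsilon.$$
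We also have $x_3=\epsilon^2/(q+\epsilon^2)$, $\sum_{i\ge5}\ell_ix_i=\epsilon^2R$ and $\sum_{i\ge3}x_iH_i=7\epsilon^2$. Since $f(z^k)=-\epsilon-28\epsilon^2$, it follows that
$$\begin{aligned}f-f(z^k)&\ge\Delta^2-\frac{\epsilon^2D\Delta}{(q+\epsilon^2)(y_1^2+\epsilon^2)}+\frac{\epsilon^2D^2}8\\&\ge\epsilon^2D^2\Big(\frac18-\frac{\epsilon^2}{4q^2y_1^4}\Big).\end{aligned}$$
At $z^k$ we have $q^2y_1^4=\tau^8\ge256\epsilon^2$ by (7). The last factor is therefore positive near $z^k$, which proves (a). The second-order necessary condition now permits $\alpha_k=0$. □

**Corollary 3.3.** *Let $\epsilon_k\to0^+$ and $b_k\to+\infty$ be arbitrary. For all large $k$, the relaxations of the fixed problem (11) have local minimizers $z^k$ with $\beta_k\ge-b_k$. These converge to a point that satisfies the MPEC-LICQ and is not B-stationary. The same holds for (8), with stationary points in place of local minimizers.*

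*Proof.* Take $\tau_k=\max\{2/b_k,\,2\epsilon_k^{1/4}\}$ in Theorems 3.1 and 3.2. □

## 4 Two Cases in Which a Power Is Admissible

Problem (8) uses two pairs, both kinds of multipliers and an indefinite objective. We now show that it needs all three.

**Theorem 4.1.** *Let $z^k\to\bar z$ be as in Lemma 2.1, and let $f$ be a polynomial of degree at most $d$, where $d\ge4$. Suppose that $m=1$, or that $\delta^k=0$ for all $k$. If*
$$\beta_k^-=o(\epsilon_k^{-\theta}),\qquad\theta=\frac2{3(d-1)^{n-1}},\tag{14}$$
*then $\bar z$ is B-stationary. The same holds, for every $m$, for stationary points of Scholtes' relaxation $G,H\ge0$, $G_iH_i\le\epsilon_k^2$.*

*Proof.* Suppose that $\bar z$ is not B-stationary. By Lemma 2.1(b), $\Gamma_k\to\infty$. If $m=1$, the same lemma gives $\gamma_1^k>0$ and hence $\delta^k=0$ for large $k$.

Passing to a subsequence, we fix the active components of $g$ and the set $I=\{i:\gamma_i^k>0\}$. Let $p=|I|\ge1$ and $P_i=G_iH_i$. We restrict all functions to the affine subspace on which $h$ and these components of $g$ vanish, and denote its dimension by $n'\le n$.

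For $i\in I$, the vectors $\nabla P_i/(G_i+H_i)$ at $z^k$ accumulate only at convex combinations of the gradients of those members of the pair that vanish at $\bar z$. By the MPEC-LICQ, the restricted gradients $\nabla P_i(z^k)$, $i\in I$, are thus linearly independent for large $k$.

Let $Z$ be the set of complex solutions $(t,z,\gamma)$ of
$$P_i(z)=t\quad(i\in I),\qquad\nabla f(z)+\sum_{i\in I}\gamma_i\nabla P_i(z)=0\tag{15}$$
at which the $\nabla P_i$ are independent and all $\gamma_i$ and $\Gamma=\sum\gamma_i$ are nonzero. It contains $(\epsilon_k^2,z^k,\gamma^k)$. On the smooth part of each irreducible component of $Z$, equations (15) give $\mathrm df=-\Gamma\,\mathrm dt$, whence $\mathrm d\Gamma\wedge\mathrm dt=0$. The image of $Z$ under $(t,\Gamma)$ therefore has dimension at most one. So, for all but finitely many $t$, the function $\Gamma$ takes finitely many values on the fibre $Z_t$.

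We count these values. Fix such a $t$ and substitute $\gamma_i=\eta_i^{d-2}$ in (15). The resulting algebraic set $W\subset\mathbb C^{n'+p}$ satisfies $\deg W\le2^p(d-1)^n$. The part of $W$ lying over $Z_t$ is Zariski open, so $\Gamma$ is constant on every irreducible component of $W$ that meets this part.

Let the value $\Gamma_0$ be taken at $(t,z_0,\gamma_0)\in Z$. By independence, $z_0$ determines $\gamma_0$. Hence $W\cap\{z=z_0\}$ consists of exactly $(d-2)^p$ points, all lying over $Z_t$. By the Bézout inequality, the components on which $\Gamma\equiv\Gamma_0$ have total degree at least $(d-2)^p$. The number of values is consequently at most
$$\Big(\frac2{d-2}\Big)^p(d-1)^n\le3(d-1)^{n-1}=:M.$$
Lemma 2.2, applied to the image of $Z$ under $(t,1/\Gamma)$, gives $\Gamma_k^{-M}=O(\epsilon_k^2)$. By Lemma 2.1(a), this contradicts (14).

In Scholtes' relaxation, a pair with $\gamma_i>0$ has no active bound. The multipliers of the bounds add nonnegative terms to $u_i^k,v_i^k$ and nothing to (6). Lemma 2.1 therefore holds with $\delta=0$, and the proof above applies once the active bounds are included among the equations of the affine subspace. □

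The next theorem shows that $\theta$ in (14) has the right order in $d$ for each fixed $n$. It uses the usual chain of squares with a large Łojasiewicz exponent; see [7].

**Theorem 4.2.** *Let $n\ge2$, $d\ge4$ and $N=2\lfloor d/2\rfloor^{n-1}$. Even for $m=1$, Theorem 4.1 fails for every $\theta>2/(N+1)$.*

*Proof.* Put $e=\lfloor d/2\rfloor$ and $w_0=y$. Minimize $-x-S(y,w)$ subject to $0\le x\perp y\ge0$, where
$$S=\sum_{j=1}^{n-2}(w_j-w_{j-1}^e)^2+w_{n-2}^{2e}.$$
The origin satisfies the MPEC-LICQ and is not B-stationary. In the coordinates $r_j=w_j-w_{j-1}^e$, we have $S=\|r\|^2+E(y,r)^2$, where $E$ is a polynomial with $E(y,0)=y^{N/2}$ and $\nabla E(0)=0$.

The equation $\nabla_rS=0$ reads $r=-E\nabla_rE$. It has an analytic solution $r(y)$ with $r(0)=0$, and this solution satisfies $r=o(E)$. Hence the analytic function $\sigma(y)=S(y,r(y))$ equals $(1+o(1))y^N$.

For small $y>0$, take $x=y\sigma'(y)$, $\epsilon^2=xy$ and $\gamma=1/y$. This gives stationary points of (2) tending to the origin, with $\epsilon^2=(N+o(1))y^{N+1}$. By Lemma 2.1(a), $\beta^-=O(\epsilon^{-2/(N+1)})$. □

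For convex quadratic objectives, both kinds of multipliers can be allowed, and the exponent does not depend on $n$. The independence assumption below holds for (8), and for any problem whose only constraints are $0\le x\perp y\ge0$.

**Theorem 4.3.** *Let $z^k\to\bar z$ be as in Lemma 2.1, and let $f$ be convex and quadratic. Suppose that the gradients of all components of $G,H,h$, together with those of the components of $g$ active at $\bar z$, are linearly independent. If $\beta_k^-=o(\epsilon_k^{-\theta})$ with $\theta=4^{-m}$, then $\bar z$ is B-stationary.*

*Proof.* Suppose not. By Lemma 2.1(b), we may assume that $H_1(z^k)\to0$ and that $\gamma_1^kH_1(z^k)$ has a positive limit. Passing to a subsequence, we fix the active components of $g$ and the signs of all $\gamma_i^k-\delta_i^k$. Let $I\ni1$ be the set of indices with nonzero sign. As before, we restrict to the affine subspace given by $h$ and the active components of $g$.

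For $i\in I$, put $(X_i,Y_i)=(G_i,H_i)$ if $\gamma_i^k>0$, and $(X_i,Y_i)=(G_i+\epsilon,H_i+\epsilon)$ if $\delta_i^k>0$. By independence, these functions extend to affine coordinates $z=(X,Y,w)$. The points $(\epsilon_k,z^k)$ solve
$$X_iY_i=\epsilon^2,\qquad X_if_{X_i}=Y_if_{Y_i}\quad(i\in I),\qquad\nabla_wf=0,\tag{16}$$
and satisfy $f_{X_1}\ne0$. Fix a real $\epsilon>0$. The complex solution set of (16) has at most $4^m$ irreducible components. We claim that $\nabla f$ is constant on each such component $V$.

Up to a constant, $f=\frac12z^TQz+a^Tz$, with $a$ real and $Q$ real, symmetric and positive semidefinite. On $V$, define $c_i=-f_{X_i}/Y_i=-f_{Y_i}/X_i$. Then $\mathrm df=-\sum c_i\,\mathrm d(X_iY_i)=0$, so $f$ is constant on $V$. Also $\epsilon^2c_i^2=f_{X_i}f_{Y_i}$, so $\epsilon|c_i|\le\|\nabla f\|$. With $z^*$ denoting the conjugate transpose, we obtain
$$|z^T\nabla f|,\ |z^*\nabla f|\le2\epsilon^2\sum|c_i|\le2m\epsilon\|\nabla f\|.$$
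Now $a^Tz=2f-z^T\nabla f$ and $z^*Qz=z^*\nabla f-\overline{a^Tz}$. Hence, for a constant $C$ depending on $V$,
$$\|\nabla f-a\|^2=\|Qz\|^2\le\|Q\|\,z^*Qz\le C(1+\|\nabla f\|).$$
Thus $\nabla f$ is bounded on $V$. A nonconstant polynomial on an irreducible complex variety omits only finitely many values, so the claim follows.

Consequently $c_1^2$, and hence $c_1$, is constant on $V$. If $f_{X_1}\ne0$ on $V$, then $H_1=Y_1=-f_{X_1}/c_1$ is constant as well.

We may therefore apply Lemma 2.2, with $M=4^m$, to the image under $(\epsilon,H_1)$ of the solutions of (16) with $\epsilon f_{X_1}\ne0$. It gives $H_1(z^k)=O(\epsilon_k^\theta)$. Thus $\gamma_1^k\epsilon_k^\theta$ is bounded away from zero, which by Lemma 2.1(a) contradicts the assumption on $\beta_k$. □

The exponential dependence on $m$ cannot be avoided.

**Theorem 4.4.** *Let $N\ge1$ and $m\ge6N+4$. Theorem 4.3 fails for every $\theta>1/(2^N+2)$.*

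*Proof.* Unused pairs can be added freely, so let $m=6N+4$. Define
$$S(a,b,\zeta)=\frac1{1+\zeta+a}+\frac1{1+\zeta-a}-\frac2{1+\zeta+b},\qquad T=S(a,b,\zeta)-S(a,b,0).$$
As $(a,b,\zeta)\to0$, the partial derivatives satisfy
$$T_\zeta=-(6+o(1))a^2-(4+o(1))b,\quad T_a=-(12+o(1))a\zeta,\quad T_b=-(4+o(1))\zeta.\tag{17}$$
For $\eta=(\xi_0,\dots,\xi_N,\zeta_1,\dots,\zeta_N)$, write $\tau=\xi_0$ and put
$$U(\eta)=\sum_{j=1}^NT(\xi_{j-1},\xi_j,\zeta_j)-\frac1{1+\xi_N}-\frac1{1-\xi_N}=\sum_{i=3}^m\frac{\kappa_i}{a_i(\eta)}.$$
The last sum lists the $6N+2$ fractions. Each $\kappa_i$ is nonzero, and each $a_i$ is affine with $a_i(0)=1$.

By (17), $\nabla U(0)=0$, and the Hessian at $0$ in the $2N$ variables other than $\tau$ is nonsingular. Setting these $2N$ partial derivatives to zero determines an analytic curve parametrized by $\tau$, along which
$$\xi_j=-(\tfrac32+o(1))\xi_{j-1}^2,\qquad\zeta_N=-(1+o(1))\xi_N,\qquad\zeta_j=-(3+o(1))\xi_j\zeta_{j+1}\quad(j<N).$$
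On this curve, for some $A>0$,
$$\partial U/\partial\tau=-(12+o(1))\tau\zeta_1=-(A+o(1))\tau^\nu,\qquad\nu=2^{N+1}-1.\tag{18}$$

Now put $a_1=a_2=\tau$, $\kappa_1=-1$ and $\kappa_2=1$. Let $\mathcal A\subset\mathbb R^m$ be the image of the affine map $(a_1,\dots,a_m)$. Consider the convex quadratic objective in
$$\min\ \kappa^Tx+\tfrac12\operatorname{dist}(y-x,\mathcal A)^2\quad\text{s.t.}\quad0\le x\perp y\ge0.\tag{19}$$
Given $s=y-x$, place the $i$th pair at the upper end of (4) if $\kappa_i<0$, and at the lower end if $\kappa_i>0$. Write $\pi_i=\kappa_i\omega(s_i)$, and suppose that
$$s_i=a_i(\eta)+\pi_i\quad(i=1,\dots,m),\qquad\sum_i\pi_i\nabla a_i=0.\tag{20}$$
Then $\pi$ is the gradient of $\frac12\operatorname{dist}(\cdot,\mathcal A)^2$ at $s$. The gradient of the objective in $(x_i,y_i)$ is therefore $\kappa_i(1-\omega(s_i),\omega(s_i))$. By (3), the point is stationary for (2), with multipliers $|\kappa_i|/\sqrt{s_i^2+4\epsilon^2}$.

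We solve (20) for small $\tau>0$, with $t=\epsilon^2\le\tau^4$. For $i\ge3$, the implicit function theorem solves the $i$th equation and shows that $\pi_i/t$ is analytic in $(\eta,t)$ and equals $\kappa_i/a_i^2$ at $t=0$.

For $i=1,2$, note that $0<\omega(s)\le t/s^2$ for $s>0$, and that $\omega'(s)=-2t(s^2+4t)^{-3/2}$. The maps $s\mapsto\tau\mp\omega(s)$ are thus contractions of $[\tau/2,2\tau]$. Their fixed points $s_1,s_2=(1+o(1))\tau$ depend continuously on $t$, and $s_2-s_1=(2+o(1))t/\tau^2$. By the mean value theorem,
$$\pi_1+\pi_2=\omega(s_2)-\omega(s_1)=-(4+o(1))t^2/\tau^5,$$
uniformly in $t$ as $\tau\to0$.

Divide the last equation of (20) by $t$. Its $2N$ components other than the $\tau$-component do not involve $\pi_1,\pi_2$. They determine the remaining variables analytically in $(\tau,t)$, within $O(t)$ of the curve used in (18). The $\tau$-component then reads
$$(A+o(1))\tau^\nu+O(t)-(4+o(1))t/\tau^5=0.$$
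Its left side changes sign between $t=A\tau^{\nu+5}/8$ and $t=A\tau^{\nu+5}/2$, so it has a zero there.

We have obtained stationary points with $\epsilon$ of exact order $\tau^{2^N+2}$ and multipliers $O(1/\tau)$. By Lemma 2.1(a), $\beta^-=O(\epsilon^{-1/(2^N+2)})$. As $\tau\to0$, these points tend to $x=0$, $y=(0,0,1,\dots,1)$. At this limit, increasing $x_1$ is feasible and the objective has derivative $-1$, so it is not B-stationary. □

## 5 Concluding Remarks

By Corollary 3.3, the lower bound on $\beta_k$ in Theorem 3.5 of [1] cannot be replaced by any divergent sequence. This remains so when the sequence may depend on the problem, the objective is quadratic, and the relaxed problems are solved to local optimality. The local minimizers in Theorem 3.2 are not strict, since for fixed $\epsilon$ they form a curve parametrized by $\tau$.

Section 4 determines the best exponent only up to a factor depending on $n$ in the first case, and only its logarithm up to a constant factor in the second. We also leave open whether Theorem 4.3 holds with some positive exponent under the MPEC-LICQ alone.
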